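# Tight Robustness Bounds for Partitioned Quantum Classifiers with Public Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum classifier distributed by wire cutting or teleportation can be attacked by inserting a unitary gate at each cut. Kananian and Jacobsen showed that gates at distances $\varepsilon_1,\dots,\varepsilon_n$ from the identity shift its confidence by at most $s_1=\sum_i\varepsilon_i$. We determine how far this bound can be improved when each cut crosses the whole register and is surrounded by a change of basis, or *frame*, and its inverse. Frames use no extra qubits, and the adversary sees them before choosing its gates. For $d$-qubit classifiers without ancillas, gates on $r$ fixed wires, and random frames drawn independently of the classifier, the best achievable expected worst-case shift is

$$\Theta\Big(\min\big\{1,\ s_2+\min(1,2^{r-d/2})\,s_1\big\}\Big),\qquad s_2=\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.$$

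The lower bound holds for every choice of frames, and Haar-random frames attain it. We also prove guarantees for polynomial-size random circuits and for Clifford frames against gates with a limited number of generators.

## 1 Introduction

Quantum classifiers can be misled by small perturbations of their inputs (Lu et al., 2020). A classifier that is too large for one processor can be split by wire cutting (Peng et al., 2020) or state teleportation (Bennett et al., 1993), which gives an adversary more places to act.

Kananian and Jacobsen (2025) showed that a unitary perturbation of the state passed across a cut amounts to an adversarial gate in an intermediate layer. Their Theorem 6.1 bounds the resulting confidence shift by the sum of the gates' distances from the identity. With $n$ cuts, it certifies robustness against gates of strength about $1/n$.

Randomized compiling is the usual remedy for coherent errors that add up linearly. It relies on the errors not being tailored to the random choices. The adversary in the experiments of Kananian and Jacobsen is white-box: it knows the whole circuit. Can randomization still help once the adversary has seen it?

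We answer this question for a defense that changes basis before each cut and changes back afterwards. We assume that cuts cross the whole register and that the adversary applies unitary gates only at the cuts. Section 4 gives lower bounds for unitary classifiers without ancillas, valid for every choice of bases. Section 5 gives upper bounds for arbitrary classifiers, and the two match in the setting of the abstract (Corollary 5.2). In that setting:

- Against single-qubit gates on a fixed wire, the tolerable strength rises from order $1/n$ to order $1/\sqrt n$ for all $n\le 2^d$.
- An adversary on half the wires achieves the additive bound up to a constant, whatever bases are used.

Section 5 also treats Clifford bases on $m$ qubits, with strength measured by total rotation angle. Suppose the numbers of cuts and of generators available to the adversary are polynomial in $m$, and $m$ is large. With high probability, the shift is then $\tilde O(\sqrt m)\,s_2$ on all inputs. On an input chosen independently of the bases, it is $O(s_2^2+2^{-m/8}s_2)$.

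## 2 Related Work

### 2.1 Adversarial Robustness of Quantum Classifiers

Liao et al. (2021) bound the confidence shift under input perturbations. Kananian and Jacobsen (2025) treat several intermediate gates. Besides the worst-case bound above, they prove a probabilistic bound for a fixed attack on a Haar-random input, which is also expressed through a sum of strengths.

The closest defense is that of Gong et al. (2022). They conjugate one attack location by a random encoder from a unitary 2-design and show that the adversary's gradient at the identity is exponentially small. Our frames are their encoders, repeated at every cut. We bound the optimum over all attacks, which a small gradient at one point does not control.

Keyless tamper detection also uses public random encodings against restricted adversaries (Boddu and Kapshikar, 2021; see also Broadbent et al., 2026). Those codes use redundancy to protect a message.

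### 2.2 Accumulation of Coherent Errors

Chaotic dynamics, random decoupling and randomized compiling all slow the accumulation of coherent errors (Prosen and Žnidarič, 2001; Viola and Knill, 2005; Wallman and Emerson, 2016; Odake et al., 2024). Recent work studies the Pauli frames created by teleportation (Chang et al., 2025) and a single realization of a Pauli twirl (Sun et al., 2026). In these settings the errors are not optimized against the realized randomness. Our adversary can undo a Pauli frame without changing the support or strength of its gate.

For worst-case errors, Berberich et al. (2025) bound the infidelity under $n$ errors of size $\varepsilon$ by $n^2\varepsilon^2\big((n-1)\varepsilon/2+\gamma\big)^2$, where $\gamma$ depends on the compilation. Even for $\gamma=0$, this is informative only when $n\varepsilon=O(1)$. Our bounds remain informative when $n\varepsilon\gg1$. We know of no earlier lower bound that identifies the term $2^{r-d/2}s_1$.

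### 2.3 Related Techniques

We approximate gates by mixtures as in Hastings (2017) and Campbell (2019), and pass from Haar measure to designs by moments as in Low (2009). Lemma C.2 is a relative of the estimates of Aubrun (2009) and Liu (2011). Its proof combines online learning of states (Aaronson et al., 2018) with sample compression (Littlestone and Warmuth, 1986). The recursion that follows it is a borderline case of the argument of Young (1936). A threshold at half the wires is familiar from decoupling (Hayden and Preskill, 2007).

## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$ for the operator, trace, Hilbert–Schmidt and diamond norms. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 Partitioned Quantum Classifiers

A classifier has $d$ input qubits and $m\ge d$ qubits in total. Put $D=2^d$ and $N=2^m$. Its confidence in a fixed label is

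$$y(\sigma)=\operatorname{Tr}\big[\Pi\,\mathcal E_n\circ\cdots\circ\mathcal E_1(\sigma\otimes|a\rangle\langle a|)\big].$$

The layers $\mathcal E_i$ are channels on $m$ qubits, and $|a\rangle$ is the ancilla state. The readout $0\le\Pi\le I$ includes everything after the last cut. A cut follows each layer and crosses all $m$ wires, as is needed for the strongly entangled circuits studied by Kananian and Jacobsen.

### 3.2 Public Frames

The sender at cut $i$ applies a unitary frame $W_i$, and the receiver applies $W_i^\dagger$. This leaves $y$ unchanged. An adversarial gate $\hat U_i$ at the cut now acts as $G_i=W_i^\dagger\hat U_iW_i$. Writing $\mathcal G_i$ for conjugation by $G_i$, the attacked confidence is

$$\hat y(\sigma)=\operatorname{Tr}\big[\Pi\,\mathcal G_n\circ\mathcal E_n\circ\cdots\circ\mathcal G_1\circ\mathcal E_1(\sigma\otimes|a\rangle\langle a|)\big].$$

The frames are drawn once and published. The adversary is computationally unbounded and knows the classifier, all frames, and the input.

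### 3.3 Attack Model

The *distance* of a gate is $\min_{|\phi|=1}\|I-\phi\hat U\|$. For budgets $\varepsilon_i\ge0$, put

$$s_1=\sum_i\varepsilon_i,\qquad s_2=\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.$$

Frames preserve distances. So if gate $i$ has distance at most $\varepsilon_i$, Theorem 6.1 of Kananian and Jacobsen gives

$$|y(\sigma)-\hat y(\sigma)|\le s_1. \tag{1}$$

Without frames, this is tight up to a constant for $s_1\le1$: take identity layers and rotate one wire repeatedly about the same axis.

Our upper bounds use a more flexible description of gates. A *generator set* $\mathcal A$ is a finite set of traceless Hermitian operators of norm at most one, closed under negation, with $|\mathcal A|\ge2$. A gate has *$\mathcal A$-strength at most $\varepsilon$* if, up to a phase, it is a finite product of factors $e^{\mathrm it_jA_j}$ with $A_j\in\operatorname{conv}\mathcal A$, $t_j\ge0$ and $\sum_jt_j\le\varepsilon$.

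**Local gates.** Fix $r$ wires. Let $\mathcal A$ be a symmetrized $1/2$-net of the unit ball of traceless Hermitian operators on them. We can take $|\mathcal A|\le2\cdot5^{4^r}$, and $\operatorname{conv}\mathcal A$ contains the ball of radius $1/2$. A gate on these wires of distance $\varepsilon$ equals $e^{\mathrm iH}$ up to a phase, with $H$ traceless and $\|H\|\le\pi\varepsilon$. Its $\mathcal A$-strength is therefore at most $2\pi\varepsilon$.

**Global layers.** Let $\mathcal A$ consist of the signed Pauli strings of weight one or two, so $|\mathcal A|\le9m^2$. This covers the adversarial blocks in the experiments of Kananian and Jacobsen, on all wires and at any depth. The strength of a block is at most the sum of the absolute values of its angles.

**Lemma 3.1.**

(a) *If $\hat U$ has $\mathcal A$-strength at most $\varepsilon$, then, after removing its phase, some $H\in\varepsilon\operatorname{conv}\mathcal A$ satisfies*

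$$\|\hat U-I-\mathrm iH\|\le\varepsilon^2/2,\qquad \|\hat U(\cdot)\hat U^\dagger-\mathrm{id}-\mathrm i[H,\cdot]\|_\diamond\le2\varepsilon^2.$$

(b) *If $W$ is drawn from a unitary 2-design and $A\in\mathcal A$, then $\mathbb E\,W^\dagger AW=0$, and every fixed $X$ satisfies*

$$\mathbb E|\operatorname{Tr}(W^\dagger AWX)|^2\le2\|X\|_1^2/N.$$

*Proof.* The gate is the endpoint of a path $U'=\mathrm iA(t)U$ of duration at most $\varepsilon$, with $U(0)=I$. Put $H=\int A(t)\,dt$. The remainder is $\mathrm i\int A(t)(U(t)-I)\,dt$, and $\|U(t)-I\|\le t$. The same argument applies to channels, whose generators have diamond norm at most two.

In (b), the mean vanishes because $A$ is traceless. The second moment equals $\operatorname{Tr}(A^2)\big(\|X\|_2^2-|\operatorname{Tr}X|^2/N\big)/(N^2-1)$. ∎

## 4 Public Frames and Adversarial Attacks

We first show what no choice of frames can prevent. The proof is in Appendix A.

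**Theorem 4.1.** *Let $m=d$ and let the layers be unitary. Fix any frames and any budgets $\varepsilon_i\in[0,1]$. Each of the following is achieved by an attack whose $i$-th gate has distance at most $\varepsilon_i$.*

(i) *With gates on any prescribed $r\ge1$ wires, and the readout $\Pi=(I+P)/2$ for a uniformly random non-identity Pauli string $P$,*

$$\mathbb E_P\sup_\sigma|y(\sigma)-\hat y(\sigma)|\ge c\min\big\{1,\ s_2+\min(1,2^{r-d/2})\,s_1\big\}.$$

(ii) *For any given projector $\Pi$ of rank $D/2$, with single-qubit gates on wires of the adversary's choice,*

$$\sup_\sigma|y(\sigma)-\hat y(\sigma)|\ge c\min\{1,s_2/\sqrt d\}.$$

(iii) *For any given pure input $\sigma$, with $\Pi$ the projector onto its ideal output and gates on one prescribed wire,*

$$y(\sigma)-\hat y(\sigma)\ge c\min\{1,s_2^2\}.$$

Part (i) applies when the frames are not tailored to the readout. Part (ii) shows that square-root growth persists even when they are, provided the adversary can choose its wires.

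The main difficulty is the term $2^{r-d/2}s_1$. It becomes constant only when $s_1$ is about $2^{d/2-r}$, far beyond the range of a first-order expansion. We instead track the Gaussian width of the set of states the adversary can reach. While this set is small, each unit of strength increases its width by at least $c\,2^r$, whatever the frame.

## 5 Confidence Bounds with Public Frames

In this section the layers are arbitrary channels and ancillas are allowed. The classifier and the generator set $\mathcal A$ are fixed before the frames are drawn. An *attack within budget* has $\mathcal A$-strength at most $\varepsilon_i$ at cut $i$.

**Theorem 5.1.** *Fix the budgets and $\eta\in(0,1)$, and draw independent Haar-random frames. With probability at least $1-\eta$, every attack within budget and every input satisfy*

$$|y(\sigma)-\hat y(\sigma)|\le C\left(s_2^2+s_2\sqrt{\frac{D+\ln(1/\eta)}{N}}+s_1\sqrt{\frac{\ln|\mathcal A|}{N}}\right).$$

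*For $m\ge2$ and $s_2>0$, the same holds for independent local random circuits with a number of gates polynomial in $m$, $n$, $\ln|\mathcal A|$, $\ln(1/\eta)$ and $\ln(2+1/s_2)$.*

Appendix B gives the proof. Together with Theorem 4.1, this determines the best possible replacement for (1).

**Corollary 5.2.** *Fix $r$ of the $d$ wires, with $r\ge1$, and budgets $\varepsilon_i\in[0,1]$. Define*

$$\Delta^*=\inf_\nu\ \sup_{\text{classifier}}\ \mathbb E_{(W_1,\dots,W_n)\sim\nu}\ \sup_{\text{attack},\,\sigma}|y(\sigma)-\hat y(\sigma)|.$$

*Here $\nu$ is any joint distribution of frames, classifiers have no ancillas, and attacks use gates on the $r$ wires with distances at most $\varepsilon_i$. Then, with absolute constants,*

$$\Delta^*=\Theta\Big(\min\big\{1,\ s_2+\min(1,2^{r-d/2})\,s_1\big\}\Big).$$

*Proof.* For the lower bound, fix any unitary layers, average Theorem 4.1(i) over $\nu$, and choose the worst $P$.

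For the upper bound, apply Theorem 5.1 with budgets $2\pi\varepsilon_i$ and $\ln|\mathcal A|\le C4^r$. Integrating over $\eta$ bounds the expected shift by $C(s_2^2+s_2+2^{r-d/2}s_1)$. Combine this with (1) and the trivial bound of one. ∎

If the adversary may also choose its $r$ wires at each cut, Theorem 5.1 still applies, with $\ln|\mathcal A|\le C4^r+\ln\binom mr$.

The circuits in Theorem 5.1 grow with the number of cuts. A uniformly random Clifford unitary needs only $O(m^2)$ gates and forms a 2-design. The next theorem, proved in Appendix C, shows that this already gives square-root accumulation.

**Theorem 5.3.** *Draw the frames independently from an exact unitary 2-design, and let $\eta\in(0,1)$. With probability at least $1-\eta$, simultaneously for all budgets, attacks within budget, inputs and readouts,*

$$|y(\sigma)-\hat y(\sigma)|\le C\ln^{3/2}(2n)\left[(m+\ln n)\ln\frac{n|\mathcal A|}{\eta}+\frac{n|\mathcal A|}{N}\right]^{1/2}s_2.$$

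The worst input in these results may depend on the frames. Data usually do not, and then the shift is essentially quadratic.

**Theorem 5.4.** *Let $j$ be the least positive integer with $j!\ge n$, and assume $m\ge8j\log_2(n|\mathcal A|+1)$. Fix an input $\sigma$ and draw the frames independently from an exact unitary 2-design. With probability at least $1-2\cdot2^{-m/4}$, simultaneously for all budgets and attacks within budget,*

$$|y(\sigma)-\hat y(\sigma)|\le44\,s_2^2+3\cdot2^{-m/8}s_2.$$

The proof is in Appendix D. The hypothesis holds for large $m$ whenever $n$ and $|\mathcal A|$ are polynomial in $m$. By averaging, the theorem applies to an input drawn from any distribution independently of the frames, even when the attack is tailored to that input. Theorem 4.1(iii) shows that the quadratic term cannot be removed in general.

## 6 Conclusions

For classifiers without ancillas and frames drawn independently of the classifier, we determined the optimal confidence shift up to absolute constants. Public frames turn the sum of the strengths into their Euclidean norm, plus a remainder that restores the sum once the adversary holds half the wires.

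The results are asymptotic, and we have not tuned the constants for present device sizes. The attacks in Theorem 4.1 are shown to exist, with no claim that they can be found efficiently. The model excludes error correction with added qubits, attacks inside the frames, adversaries with quantum memory, and perturbations that vary between the terms of a wire-cutting decomposition. We leave open whether the factor $\sqrt m$ in Theorem 5.3 is necessary.

## Appendix A: Proof of Theorem 4.1

Let $g\in\mathbb C^D$ be a standard complex Gaussian vector, with $\mathbb E|g_k|^2=1$. Let $\psi$ be an independent uniform unit vector. For a nonempty set $\mathcal S$ of unitaries, define its width

$$w(\mathcal S)=\mathbb E\sup_{U\in\mathcal S}\operatorname{Re}\langle g|U\psi\rangle.$$

**Lemma A.1.** *Fix any factorization $\mathbb C^D=\mathbb C^R\otimes\mathbb C^{D/R}$ with $R\ge2$ and $R^2\le2D$. Let $\mathcal B$ be the operator-norm unit ball of $\mathfrak{su}(R)$, acting on the first factor. If $\|U-I\|\le1/4$ for all $U\in\mathcal S$, then for every $\delta\ge0$,*

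$$w\big(\{e^{\delta K}U:K\in\mathcal B,\ U\in\mathcal S\}\big)\ge w(\mathcal S)+c\,\delta R-\delta^2\sqrt D/2.$$

*Proof.* For fixed $\psi$, the function $F(g)=\sup_{U\in\mathcal S}\operatorname{Re}\langle g|U\psi\rangle$ is convex and 1-Lipschitz, hence differentiable almost everywhere. The new width is $\mathbb E\sup_{K\in\mathcal B}F(e^{\delta K}g)$. By convexity,

$$\sup_{K\in\mathcal B}F(e^{\delta K}g)\ge F(g)+\delta Y-\delta^2\|g\|/2,\qquad Y=\sup_{K\in\mathcal B}\operatorname{Re}\langle\nabla F|Kg\rangle\ge0.$$

It suffices to show that $\mathbb EY\ge cR$.

*A cutoff.* Reshape $g$ and $\psi$ into $R\times(D/R)$ matrices. Put $M=g\psi^\dagger$ and $\ell=\operatorname{Re}\operatorname{Tr}M=\operatorname{Re}\langle g|\psi\rangle$. Given $\psi$, the matrix $M$ has the law of an $R\times R$ Gaussian matrix multiplied by $(\psi\psi^\dagger)^{1/2}$.

A $p\times q$ Gaussian matrix has expected norm at most $C(\sqrt p+\sqrt q)$. Moreover, $\psi$ is a normalized Gaussian vector, whose direction is independent of its length. Hence

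$$\mathbb E\|M\|\le C\sqrt R\cdot\frac{\sqrt R+\sqrt{D/R}}{\sqrt D}\le C.$$

Choose an absolute constant $b$ with $\Pr(\|M\|>b)\le1/12$, and let $\chi$ be the indicator of $\|M\|\le b$. Unitaries acting on the first factor of $g$ preserve both $\chi$ and the law of $g$.

*Integration by parts.* Let $(T_\alpha)$ be a Hilbert–Schmidt orthonormal basis of $\mathfrak{su}(R)$. Let $\partial_\alpha$ denote the derivative along the flow $g\mapsto e^{tT_\alpha}g$. We have $\sum_\alpha T_\alpha^2=-\lambda I$ with $\lambda=R-1/R$, so $\sum_\alpha\partial_\alpha^2\ell=-\lambda\ell$.

The matrix $K_0=\sum_\alpha(\partial_\alpha\ell)T_\alpha$ is the traceless part of $(M^\dagger-M)/2$, so $\|K_0\|\le2\|M\|$. Since the flows preserve $\chi$ and the measure,

$$2b\,\mathbb EY\ge\mathbb E\big[\chi\operatorname{Re}\langle\nabla F|K_0g\rangle\big]=\sum_\alpha\mathbb E[\chi\,\partial_\alpha\ell\,\partial_\alpha F]=\lambda\,\mathbb E[\chi\ell F]. \tag{2}$$

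*The correlation.* The variable $\ell$ is a centered Gaussian of variance $1/2$. By Cauchy–Schwarz,

$$\mathbb E[\chi\ell^2]\ge\tfrac12-\sqrt{\tfrac34\cdot\tfrac1{12}}=\tfrac14.$$

For fixed $\psi$, the function $F-\ell=\sup_U\operatorname{Re}\langle g|(U-I)\psi\rangle$ is $1/4$-Lipschitz. The Gaussian Poincaré inequality bounds its variance by $1/32$. Also $\mathbb E_g[\chi\ell]=0$, by the symmetry $g\mapsto-g$. Therefore

$$|\mathbb E[\chi\ell(F-\ell)]|\le\sqrt{\tfrac12\cdot\tfrac1{32}}=\tfrac18.$$

Thus $\mathbb E[\chi\ell F]\ge1/8$, and (2) gives $\mathbb EY\ge\lambda/(16b)\ge cR$. ∎

*Proof of Theorem 4.1.* Move all adversarial gates to the end of the circuit. The attacked circuit is then the ideal one followed by

$$U=(S_n^\dagger\hat U_nS_n)\cdots(S_1^\dagger\hat U_1S_1),$$

where the unitaries $S_i$ depend only on the layers and frames.

**(i)** By ignoring some wires, assume $r\le\lceil d/2\rceil$, and put $R=2^r$. Let $\hat U_i$ range over finite products of factors $e^{t_jK_j}$ on these wires, with $K_j\in\mathcal B$, $t_j\ge0$ and $\sum_jt_j\le\varepsilon_i$. Such gates have distance at most $\varepsilon_i$. Let $\mathcal U$ be the resulting set of unitaries $U$, and put $\Gamma=\sup_{U\in\mathcal U}\|U-I\|$.

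Suppose $\Gamma\le1/4$. Start from $\{I\}$, which has width zero. At each cut in turn, apply Lemma A.1 $L$ times, with $\delta=\varepsilon_i/L$ and the factorization given by $S_i$. All intermediate sets lie in $\mathcal U$. Letting $L\to\infty$ gives $w(\mathcal U)\ge cRs_1$. Since $w(\mathcal U)\le\Gamma\sqrt D$, we conclude that in all cases

$$\Gamma\ge\min\{1/4,\ cRs_1/\sqrt D\}. \tag{3}$$

Next take $\hat U_i=e^{\pm\mathrm i\varepsilon_iZ}$ on one wire, with independent uniform signs. Then $\mathbb EU=(\prod_i\cos\varepsilon_i)I$. For any unit vector $v$,

$$\Gamma^2\ge\mathbb E\|(U-I)v\|^2\ge2(1-e^{-s_2^2/2}). \tag{4}$$

It remains to turn $\Gamma$ into an observable shift. Assume $\Gamma>0$ and choose $U\in\mathcal U$ with $\|U-I\|>\Gamma/2$. Scale all its times $t_j$ up from zero, and stop when $\|U-I\|$ first equals $\Gamma/2\le1$.

Along this path $\det U=1$ and all eigenphases lie in $[-\pi/3,\pi/3]$. By continuity their sum stays zero. The final $U$ therefore has eigenphases of both signs, and two of its eigenvalues are at least $\Gamma/2$ apart. Hence $\|U-zI\|\ge\Gamma/4$ for every scalar $z$.

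The average of $PUP$ over all Pauli strings is a scalar multiple of $I$. So the average of $\|PUP-U\|$ is at least $\Gamma/4$, and omitting $P=I$ only increases it. For $\Pi=(I+P)/2$,

$$\sup_\sigma|y-\hat y|=\tfrac12\|U^\dagger PU-P\|=\tfrac12\|PUP-U\|.$$

Together with (3) and (4), this proves (i).

**(ii)** Take $\hat U_i=e^{\pm\mathrm i\varepsilon_iP_i}$, choosing the sign and one of the $3d$ single-qubit Paulis uniformly and independently at each cut. The averaged channel multiplies a Pauli string of weight $k$ by $1-4k\sin^2\varepsilon_i/(3d)\ge0$. It therefore contracts traceless operators in Hilbert–Schmidt norm by the factor $1-4\sin^2\varepsilon_i/(3d)$. The operator $O=2\Pi-I$ is traceless and $O^2=I$, so

$$\mathbb E\|U^\dagger OU-O\|^2\ge2-\frac2D\,\mathbb E\operatorname{Tr}(OU^\dagger OU)\ge2(1-e^{-cs_2^2/d}).$$

Some attack attains this average, and its worst-case shift is $\frac12\|U^\dagger OU-O\|$.

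**(iii)** Use the same random attack, restricted to the prescribed wire. Let $v$ and $v'$ be the ideal and attacked states just before gate $i$, and put $f=|\langle v|v'\rangle|^2$. The reduction $M$ of $|v'\rangle\langle v|$ to that wire has $\|M\|_1\le1$. Hence

$$\sum_{P\in\{I,X,Y,Z\}}|\langle v|P|v'\rangle|^2=2\|M\|_2^2\le2.$$

The expected fidelity $f'$ after the gate is thus at most $f\cos^2\varepsilon_i+\frac13(2-f)\sin^2\varepsilon_i$. Equivalently,

$$f'-\tfrac12\le\big(1-\tfrac43\sin^2\varepsilon_i\big)\big(f-\tfrac12\big).$$

The first factor on the right is nonnegative. Iterating from $f=1$ gives $\mathbb E[y-\hat y]\ge\frac12(1-e^{-cs_2^2})$. ∎

## Appendix B: Proof of Theorem 5.1

We use two published results.

**Lemma B.1** (Meckes and Meckes, 2013). *Let $f$ be a real function of independent Haar unitaries in $U(N)$ that is $L$-Lipschitz for the metric $(\sum_i\|W_i-W_i'\|_2^2)^{1/2}$. Then $\Pr(f\ge\mathbb Ef+t)\le e^{-Nt^2/(12L^2)}$ for all $t>0$.*

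**Lemma B.2** (Brandão et al., 2016). *Let $m\ge2$ and $\gamma\le1/2$. A local random circuit $W$ with $\operatorname{poly}(m,t)\ln(1/\gamma)$ two-qubit gates reproduces, to within $\gamma$, the Haar expectation of every monomial of degree $(t',t')$ in the entries of $(W,\overline W)$, for all $t'\le t$.*

*Proof of Theorem 5.1.* We may assume $0<s_2\le1/2$. Raise any budget below $s_2/n$ to that value. This changes $s_1$ and $s_2$ by at most a factor of two, and afterwards $\varepsilon_i\ge s_2/(2n)$.

**Finitely many attacks.** Call an attack *elementary* if $\hat U_i=e^{\mathrm i\varepsilon_iA_i}$ with $A_i\in\mathcal A$. For a general attack, write the operator from Lemma 3.1(a) as a convex combination $H_i=\varepsilon_i\sum_A\lambda_{i,A}A$.

The channel of $\hat U_i$ and the $\lambda_i$-mixture of the channels of $e^{\mathrm i\varepsilon_iA}$ are both within $2\varepsilon_i^2$ of $\mathrm{id}+\mathrm i[H_i,\cdot]$. So $\hat y$ is within $2s_2^2$ of an average over elementary attacks, and it suffices to treat those.

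**Switching on a set of gates.** Fix an elementary attack. Let $\hat y_S$ be the confidence when only its gates at the cuts in $S$ are applied. For $S'\subset S$, define a Hermitian $D\times D$ matrix $M$ and a number $\delta$ by

$$\operatorname{Tr}(M\sigma)=\hat y_S(\sigma)-\hat y_{S'}(\sigma),\qquad\delta^2=\sum_{i\in S\setminus S'}\varepsilon_i^2.$$

Condition on the frames outside $S\setminus S'$ and fix a unit vector $v$. By Lemma 3.1, $\|\mathbb E\mathcal G_i-\mathrm{id}\|_\diamond\le2\varepsilon_i^2$. Independence then gives $|\mathbb E\langle v|M|v\rangle|\le\delta^2$.

Changing $W_i$ to $W_i'$ changes $G_i$ by at most $2\varepsilon_i\|W_i-W_i'\|_2$ in operator norm. Thus $\langle v|M|v\rangle$ is $2\delta$-Lipschitz in the remaining frames. Apply Lemma B.1 on a $1/4$-net of the unit sphere with at most $9^{2D}$ points:

$$\Pr(\|M\|>2\delta^2+2t)\le2\cdot9^{2D}e^{-Nt^2/(48\delta^2)}.$$

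Integrating, for every integer $p\ge1$,

$$\big(\mathbb E\|M\|^{2p}\big)^{1/2p}\le B(\delta,p):=C\big(\delta^2+\delta\sqrt{(D+p)/N}\big), \tag{5}$$

where we take $C\ge1$. The next step needs only the weaker estimate

$$\mathbb E\|M\|^{2p}\le2D\,B(\delta,p)^{2p}. \tag{6}$$

**Ordering by budget.** Put $h=\ln|\mathcal A|$ and $n_0=\lceil(D+\ln(1/\eta))/h\rceil$. Let $S_{-1}=\emptyset$. For $j\ge0$, let $S_j$ consist of the $\min(n,2^jn_0)$ cuts with the largest budgets, stopping when all cuts are included. Let $M_j$ and $\delta_j$ correspond to $S_{j-1}\subset S_j$, and set

$$p_j=\big\lceil d+j+2+\log_2(|\mathcal A|^{|S_j|}/\eta)\big\rceil.$$

At level $j$ there are $|\mathcal A|^{|S_j|}$ attacks to consider. By (6), Markov's inequality and a union bound, they all satisfy $\|M_j\|\le2B(\delta_j,p_j)$, except with probability $\eta2^{-j-1}$. Since $D+p_j\le C2^jn_0h$, with probability at least $1-\eta$ every elementary attack has shift at most

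$$Cs_2^2+C\sqrt{h/N}\sum_j\delta_j\sqrt{2^jn_0}.$$

The term $j=0$ contributes at most $Cs_2\sqrt{(D+\ln(1/\eta)+h)/N}$.

For $j\ge1$, put $k_j=2^{j-1}n_0$, and let $\varepsilon_{(k)}$ be the $k$-th largest budget. Then $\delta_j\sqrt{2^jn_0}\le\sqrt2\,k_j\varepsilon_{(k_j)}$. The ranges of ranks $(k_j/2,k_j]$ are disjoint, so $\sum_jk_j\varepsilon_{(k_j)}\le2s_1$. As $s_2\le s_1$, this proves the theorem for Haar frames.

**Random circuits.** It remains to verify (6) for these frames. Fix all frames but $W_i$. Each entry of $M$ is a difference of two expressions of the form

$$\operatorname{Tr}\big(O\,W_i^\dagger uW_i\,X\,W_i^\dagger u^\dagger W_i\big),\qquad\|O\|\le1,\quad\|X\|_1\le1,$$

where $u$ is the adversarial gate or the identity. The entry is therefore a sum of $N^8$ monomials of degree $(2,2)$, with coefficients of modulus at most two. So $\operatorname{Tr}M^{2p}$ has degree $(4p,4p)$, and its coefficients have total modulus at most $(2DN^8)^{2p}\le N^{20p}$.

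Replace the frames by Haar unitaries one at a time. Lemma B.2 and (5) give

$$\mathbb E\|M\|^{2p}\le\mathbb E\operatorname{Tr}M^{2p}\le D\,B(\delta,p)^{2p}+n\gamma N^{20p}.$$

We have $B(\delta_j,p_j)\ge s_2/(2n\sqrt N)$. Put $p^*=\max_jp_j=O(d+nh+\ln(1/\eta))$. Then (6) holds at every level for $t=4p^*$ and some $\gamma$ with $\ln(1/\gamma)=O(p^*\ln(nN/s_2))$. ∎

## Appendix C: Proof of Theorem 5.3

The first lemma is the standard matrix multiplicative weights argument.

**Lemma C.1.** *Let $\mathcal O$ be a finite set of Hermitian contractions on $\mathbb C^L$, closed under negation. For every state $\rho$ and $u>0$, there is a list $O_1,\dots,O_k\in\mathcal O$ with $k\le2u^{-2}\ln L$ such that the state $\tau\propto\exp(u\sum_tO_t)$ satisfies $|\operatorname{Tr}O(\rho-\tau)|\le u$ for all $O\in\mathcal O$.*

*Proof.* Start with the empty list. While some $O$ has $\operatorname{Tr}O(\rho-\tau)>u$, append it. By the Golden–Thompson inequality and Hoeffding's lemma, the relative entropy $S(\rho\|\tau)$ changes by at most

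$$-u\operatorname{Tr}O\rho+\ln\operatorname{Tr}(\tau e^{uO})\le-u\operatorname{Tr}O(\rho-\tau)+u^2/2<-u^2/2.$$

It starts at no more than $\ln L$ and stays nonnegative. ∎

**Lemma C.2.** *Let $(O_{i,A})_{A\in\mathcal A}$, for $i=1,\dots,n$, be independent random families of Hermitian contractions on $\mathbb C^L$, with $L\ge2$ and $O_{i,-A}=-O_{i,A}$. Put $q_i(\rho)=\max_A|\operatorname{Tr}O_{i,A}\rho|$. Suppose $\mathbb Eq_i(\tau)^2\le\mu$ for every $i$ and every fixed state $\tau$. Then, with probability at least $1-\eta$,*

$$\sup_\rho\sum_iq_i(\rho)^2\le C\ln(2n)\,\Lambda,\qquad\Lambda=n\mu+\ln L\cdot\ln(n|\mathcal A|/\eta).$$

*Proof.* Put $J=\lceil\log_2n\rceil+1$. Fix $u\in\{2^{-1},\dots,2^{-J}\}$ and let $k=\lfloor2u^{-2}\ln L\rfloor$. There are at most $(n|\mathcal A|+1)^k$ lists of at most $k$ labels $(i,A)$.

Fix one list and condition on the families whose indices occur in it. This fixes its state $\tau$. For the other indices, the events $q_i(\tau)>u$ are independent and have probability at most $\mu/u^2$. The number $Z$ of these events that occur satisfies $\mathbb Ee^Z\le e^{2n\mu/u^2}$. By a union bound, except with probability $\eta/J$, every list satisfies

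$$\#\{i:q_i(\tau)>u\}\le k+2n\mu/u^2+k\ln(n|\mathcal A|+1)+\ln(J/\eta)\le C\Lambda/u^2.$$

Lemma C.1 then gives $\#\{i:q_i(\rho)>2u\}\le C\Lambda/u^2$ for every $\rho$. So the values in each of the $J$ ranges $(2u,4u]$ contribute at most $C\Lambda$ to the sum of squares. The remaining values are at most $1/n$ and contribute at most one. ∎

*Proof of Theorem 5.3.* Dilate each layer to an isometry $V_i$ with its own environment. Write $T_{k,j}=V_k\cdots V_{j+1}$, suppressing identities on earlier environments. By Lemma 3.1(a), after removing phases,

$$\|G_i-I-\mathrm iH_i\|\le\varepsilon_i^2/2,\qquad H_i\in\varepsilon_i\,W_i^\dagger(\operatorname{conv}\mathcal A)W_i. \tag{7}$$

For an interval of cuts $E=(j,k]$, define

$$T_E=T_{k,j},\qquad\Delta_E=G_kV_k\cdots G_{j+1}V_{j+1}-T_E,$$

$$X_E=\mathrm i\sum_{i\in E}T_{k,i}H_iT_{i,j},\qquad\omega_E=\sum_{i\in E}\varepsilon_i^2.$$

Purifying the input shows that $|y-\hat y|\le\|\Delta_{(0,n]}\|$ for every input and readout.

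**The linear terms.** Define contractions

$$B_{i,A}=\bigoplus_{j=0}^{n-1}\mathbf 1_{j<i}\;T_{n,i}W_i^\dagger AW_iT_{i,j}.$$

Their domain has dimension $nN$. Replacing $W_i^\dagger AW_i$ by matrix units shows that all their ranges lie in a deterministic subspace of dimension at most $n^2N^3$. The Hermitian dilations

$$O_{i,A}=\begin{pmatrix}0&B_{i,A}\\B_{i,A}^\dagger&0\end{pmatrix}$$

therefore act on a fixed space of dimension $L\le2n^2N^3$. The $i$-th family depends only on $W_i$.

For a fixed state $\tau$, we have $\operatorname{Tr}O_{i,A}\tau=\operatorname{Re}\operatorname{Tr}(W_i^\dagger AW_iX)$ for a fixed $X$ with $\|X\|_1\le1$. By Lemma 3.1(b), Lemma C.2 applies with $\mu=2|\mathcal A|/N$. Let $\beta^2\ge1$ be the bound it provides, and work on the event where that bound holds.

The operator $T_{n,k}X_E$ is the $j$-th block of $\mathrm i\sum_{i\in E}\varepsilon_i\sum_A\lambda_{i,A}B_{i,A}$, for probability vectors $\lambda_i$. The norm of a matrix is the top eigenvalue of its Hermitian dilation. Thus, for all intervals and all attacks,

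$$\|X_E\|\le\sup_\rho\sum_{i\in E}\varepsilon_iq_i(\rho)\le\beta\sqrt{\omega_E}. \tag{8}$$

**The higher-order terms.** Put $\ell=\lceil\log_2n\rceil$. If $(2\ell+1)\beta s_2>1$, the shift is trivially at most $(2\ell+1)\beta s_2$. Assume otherwise.

Split $(0,n]$ recursively into a binary tree of intervals of height $\ell$. We claim that every node $E$ of height at most $t\le\ell$ satisfies

$$\|\Delta_E-X_E\|\le(\tfrac12+2t\beta^2)\,\omega_E,\qquad\|\Delta_E\|\le2\beta\sqrt{\omega_E}. \tag{9}$$

The second inequality follows from the first, by (8) and the assumption on $s_2$. For leaves, the first inequality is (7). If $E$ consists of $E_1$ followed by $E_2$, then

$$\Delta_E=\Delta_{E_2}T_{E_1}+T_{E_2}\Delta_{E_1}+\Delta_{E_2}\Delta_{E_1},\qquad X_E=X_{E_2}T_{E_1}+T_{E_2}X_{E_1}.$$

By induction, $\|\Delta_{E_2}\Delta_{E_1}\|\le4\beta^2\sqrt{\omega_{E_1}\omega_{E_2}}\le2\beta^2\omega_E$. Adding the remainders of the two children proves (9).

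In either case the shift is at most $(2\ell+2)\beta s_2$, which is the stated bound. ∎

## Appendix D: Proof of Theorem 5.4

Keep the isometries $V_i$ and the operators $H_i$ of (7). Let $\Psi$ purify the input together with the ancillas.

**A good event.** A *labelled set* is a set $S$ of at most $j$ cuts, with a generator $A_i$ for each $i\in S$. There are at most $Q=(n|\mathcal A|+1)^j\le N^{1/8}$ labelled sets. Each defines a vector, obtained from $V_n\cdots V_1\Psi$ by inserting $W_i^\dagger A_iW_i$ after $V_i$ for $i\in S$.

Take two such vectors $x,x'$ with different underlying sets, and let $O\in\{I,\Pi\}$. Some cut $i$ lies in exactly one of the sets. Given the other frames, $\langle x|O|x'\rangle$ or its conjugate equals $\operatorname{Tr}(W_i^\dagger A_iW_iX)$ with $\|X\|_1\le1$. Its second moment is at most $2/N$ by Lemma 3.1(b).

Put $\gamma=N^{-1/4}$. All these inner products have modulus at most $\gamma$, except with probability $2Q^2/(N\gamma^2)\le2N^{-1/4}$. We work on this event.

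**Near orthogonality.** Fix any budgets and any attack within them. We may assume $s_2\le1$. For any set $S$ of cuts, obtain $v_S$ from $V_n\cdots V_1\Psi$ by inserting $\mathrm iH_i$ for $i\in S$. Put $\varepsilon_S=\prod_{i\in S}\varepsilon_i$, so that $\|v_S\|\le\varepsilon_S$.

By multilinearity, $|\langle v_S|O|v_{S'}\rangle|\le\gamma\varepsilon_S\varepsilon_{S'}$ for distinct sets of size at most $j$. Every family $\mathcal F$ of such sets therefore satisfies

$$\Big\|\sum_{S\in\mathcal F}v_S\Big\|^2\le(1+\gamma Q)\sum_{S\in\mathcal F}\varepsilon_S^2\le2\sum_{S\in\mathcal F}\varepsilon_S^2. \tag{10}$$

Let $u=\sum_{1\le|S|\le j}v_S$. Since $\sum_{S\ne\emptyset}\varepsilon_S^2\le e^{s_2^2}-1\le2s_2^2$,

$$\|u\|\le2s_2,\qquad|\langle v_\emptyset|\Pi|u\rangle|\le\gamma\sqrt{2Q}\,s_2\le\sqrt2\,N^{-1/8}s_2. \tag{11}$$

**The remainder.** Let $\hat v$ be the attacked final vector. Replacing each $G_i$ by $I+\mathrm iH_i$ turns it into $\sum_Sv_S$. We have $\prod_i\|I+\mathrm iH_i\|\le e^{s_2^2/2}\le2$, so telescoping with (7) bounds the error of this replacement by $s_2^2$.

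Group the sets with $|S|>j$ by their $(j+1)$-th smallest element $i$. Within a group, the norm has three factors:

- Summing over the later elements gives a product of operators $(I+\mathrm iH_k)V_k$, of norm at most two.
- Cut $i$ contributes at most $\varepsilon_i$.
- Summing over the first $j$ elements gives a vector of norm at most $\sqrt{2/j!}\;s_2^j$. This follows from (10), because the later $V_k$ are isometries.

Since $s_1\le\sqrt n\,s_2$ and $j!\ge n$,

$$\Big\|\sum_{|S|>j}v_S\Big\|\le2s_1\sqrt{2/j!}\;s_2^j\le3s_2^2.$$

Hence $\hat v=v_\emptyset+u+z$ with $\|z\|\le4s_2^2$. By (11),

$$|\hat y-y|\le2|\langle v_\emptyset|\Pi|u\rangle|+2\|z\|+\|u+z\|^2\le3N^{-1/8}s_2+8s_2^2+36s_2^2.$$

This is the claimed bound. ∎
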